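# A Short Proof for the Compressed Sensing Wire-Tap Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*—Reeves, Goela, Milosavljevic, and Gastpar showed that the secrecy capacity of a multiplicative Gaussian wire-tap channel stays close to the main channel capacity, even when the eavesdropper has only one measurement fewer than the intended receiver. A short proof is given of both parts of this result: the almost sure lower bound on the secrecy capacity and the almost sure limit of the main channel capacity. Both parts reduce to upper bounds on a single ratio of determinants, and these follow from Markov's inequality and a telescoping product. No large deviation estimate or random matrix limit theorem is used. The proof also gives an error term of order $(\log p)/p$, where $p$ is the input dimension.

## I. INTRODUCTION

In the wire-tap problem of Wyner [1] and Csiszár and Körner [2], Alice must get a message to Bob while hiding it from an eavesdropper, Eve. Reeves, Goela, Milosavljevic, and Gastpar [3] studied a version in which Alice chooses the support of a Gaussian vector and each receiver takes linear measurements of that vector. Their main result is that secrecy costs little. It consists of a lower bound on the secrecy capacity [3, Theorem 3] and an evaluation of Bob's capacity [3, Theorem 5]. This paper gives a simpler proof of both statements.

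The proofs in [3] rest on superexponential concentration of Wishart log-determinants, and we know of no later proof of these theorems. In related work, Chen, Goldsmith, and Eldar [4] use concentration of spectral measures to control a regularized form of the determinant ratio considered here. Huleihel, Merhav, and Shamai [5] treat sparse wire-tap models with additive noise and matrices unknown to the sender.

From [3] we keep the input distribution, the subspace decoder, and the Gaussian maximum entropy bound. We also use Bartlett's classical factorization of a Wishart determinant [6], which we rederive. The contribution is to remove the concentration analysis. For Eve, a one-sided bound on an average over supports is enough. For Bob, monotonicity reduces all large supports to those of a single size, and the worst of these can be bounded by their sum.

### A. Channel Model

On each use of the channel Alice sends $\mathbf X\in\{0,1\}^p$, and Bob and Eve respectively observe

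$$\mathbf Y=A_bW\mathbf X,\qquad \mathbf Z=A_eW\mathbf X. \tag{1}$$

The matrix $W$ is diagonal with i.i.d. $\mathcal N(0,1)$ diagonal entries, drawn afresh for each use and independently of the input. All parties know the matrices $A_b\in\mathbb R^{m_b\times p}$ and $A_e\in\mathbb R^{m_e\times p}$, which do not change between uses. As in [3], we assume throughout that $0\le m_e<m_b<p/2$.

### B. Secrecy Capacity

Suppose that a message $S_n$ with $H(S_n)/(np)\to R$ is sent in $n$ channel uses by a randomized encoder. The secrecy capacity $C_s$ is the supremum of the rates $R$ for which Bob's error probability and the leakage $I(S_n;\mathbf Z^n)/n$ can both be made to vanish. Bob's capacity $C_b$ is defined without the leakage condition, so $C_s\le C_b$.

We start from the same coding theorems as [3]:

$$pC_b=\max_{P_{\mathbf X}}I(\mathbf X;\mathbf Y),\qquad pC_s\ge \max_{P_{\mathbf X}}\big[I(\mathbf X;\mathbf Y)-I(\mathbf X;\mathbf Z)\big]. \tag{2}$$

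The first is Shannon's theorem. The second is the achievability theorem for memoryless wire-tap channels [1], [2]; see [7] for continuous alphabets.

### C. Outline

Section II states the two theorems and compares their proofs with the original ones. Section III derives the theorems from two lemmas, the second of which is proved in the Appendix.

### D. Notations

The weight of a binary vector is its number of ones, $\mathcal X_k^p$ is the set of vectors of weight $k$, and $\mathbf 1$ is the all-ones vector. The average of a function $f$ over $\mathcal X_k^p$ is written $\langle f\rangle_k$. The columns of $A$ selected by $\mathbf x$ form the matrix $A(\mathbf x)$.

A *Gaussian matrix* has i.i.d. $\mathcal N(0,1)$ entries and is written in boldface. Capacities and mutual informations are always computed for a fixed realization of the matrices. Logarithms are to base two, $H_2$ is the binary entropy function, $0\log(a/0)=0$, and $0^0=1$. Dependence on $p$ is suppressed.

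## II. MAIN RESULTS

### A. Lower Bound

Following [3], an $m\times p$ matrix $A$ is *fully linearly independent* (FLI) if the column spans of the matrices $A(\mathbf x)$, $\mathbf x\in\mathcal X_{m-1}^p$, are all different. A Gaussian matrix is FLI almost surely, since any $m$ of its columns are linearly independent. The first result is proved in Section III-B.

**Theorem 1.** *For each $p$, let $A_b$ be FLI, let $\mathbf A_e$ be Gaussian, and put $k=m_b-1\ge m_e$. Almost surely, for all large $p$,*

$$pC_s\ge\log\binom pk-\frac12\log\left[\Big(\frac kp\Big)^{m_e}\frac{\binom p{m_e}}{\binom k{m_e}}\right]-10\log p. \tag{3}$$

*In particular, if $m_b/p\to\rho_b$ and $m_e/p\to\rho_e$ with $0\le\rho_e\le\rho_b\le1/2$, then almost surely*

$$\liminf_{p\to\infty}C_s\ge H_2(\rho_b)-\frac12\Big[(1-\rho_e)\log\frac1{1-\rho_e}-(\rho_b-\rho_e)\log\frac{\rho_b}{\rho_b-\rho_e}\Big]. \tag{4}$$

Inequality (4) is [3, Theorem 3]. The hypotheses printed there as "$m_e>m_b$" and "linearly independent" are read as $m_e<m_b$ and FLI, in agreement with the proof there. The extreme case $m_e=m_b-1$ is included. No independence is required between the two matrices or across values of $p$, so Eve's rows may be a subset of Bob's.

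### B. Upper Bound via Channel Capacity

The second result is proved in Section III-C.

**Theorem 2.** *For each $p$, let $\mathbf A_b$ be Gaussian. Almost surely, for all large $p$,*

$$-\log p\le pC_b-\log\binom p{m_b}\le 5\log p+1. \tag{5}$$

*In particular, if $m_b/p\to\rho_b$, then $C_b\to H_2(\rho_b)$ almost surely.*

The limit is [3, Theorem 5]. Together, the two theorems bound the asymptotic cost of secrecy by the term subtracted in (4). The separate bound for encoders restricted to symmetric inputs [3, Theorem 6] is not considered here.

### C. Comparison of Proofs

The original proof of (4) uses a two-sided large deviation bound for Wishart matrices with $n$ degrees of freedom [3, Lemma 6], derived from moments of order $\ln n$. It then interchanges a limit with the average over supports, appealing to a digamma formula. Here Markov's inequality is applied to an average over supports directly, so there is no interchange to justify.

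The original proof of the capacity limit bounds the information at each input weight separately. It needs a tail bound for the column norms, a determinant estimate uniform over all supports, and an optimization over the weight. These steps are replaced by the single line (12) below.

Avoiding large deviations also removes a difficulty at the boundary. The decay $\exp(-c\,n\ln n)$ asserted in [3, Lemma 6] fails when the dimension equals $n$. The determinant is then a $\chi_1^2$ variable times an independent variable of mean $n!$, so it is at most $2\cdot4^{-\epsilon n}n!$ with probability at least a constant times $2^{-\epsilon n}$. Such square matrices arise for Eve when $m_e=m_b-1$, and for Bob at input weight $m_b$. The proofs below cover both cases.

## III. PROOFS

### A. Two Lemmas

For an $m\times p$ matrix $A$, define

$$D(\mathbf x)=\det\big(A(\mathbf x)A(\mathbf x)^T\big),\qquad L(\mathbf x)=\frac{D(\mathbf 1)}{D(\mathbf x)}. \tag{6}$$

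Selecting one more column $a$ adds the positive semidefinite matrix $aa^T$ to $A(\mathbf x)A(\mathbf x)^T$. Hence *$L$ is nonincreasing as the support grows*. For a Gaussian matrix, almost surely $D(\mathbf x)>0$ for all $\mathbf x$ of weight at least $m$.

The first lemma is the maximum entropy bound of [3, Section III-A], stated so that it serves for both receivers.

**Lemma 1.** *Fix $A$. If $D(\mathbf X)>0$ with probability one and $\Pr[X_i=1]\le q$ for every $i$, then*

$$I(\mathbf X;AW\mathbf X)\le\frac m2\log q+\frac12\,\mathbb E\log L(\mathbf X). \tag{7}$$

*Proof:* The covariance of $W\mathbf X$ is diagonal with entries $\Pr[X_i=1]$. The covariance of $AW\mathbf X$ is therefore at most $qAA^T$ in the positive semidefinite order. A Gaussian vector has the largest differential entropy for a given covariance, so

$$h(AW\mathbf X)\le\tfrac12\log\big((2\pi e\,q)^mD(\mathbf 1)\big).$$

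Given $\mathbf X=\mathbf x$, the output is Gaussian with covariance $A(\mathbf x)A(\mathbf x)^T$, so

$$h(AW\mathbf X\mid\mathbf X)=\tfrac12\,\mathbb E\log\big((2\pi e)^mD(\mathbf X)\big).$$

Subtracting gives (7). ∎

The second lemma, proved in the Appendix, is the only estimate on random matrices that we need.

**Lemma 2.** *Let $1\le m\le k\le p$ depend on $p$, let $\mathbf A$ be an $m\times p$ Gaussian matrix, and put $\lambda=\binom pm/\binom km$. Almost surely, for all large $p$,*

$$\langle\log L\rangle_k\le\log\lambda+20\log p, \tag{8}$$

$$\langle L\rangle_k\le p^8\lambda\quad\text{whenever }k\ge m+2. \tag{9}$$

### B. Proof of Theorem 1

Take $\mathbf X$ uniform on $\mathcal X_k^p$, and for $\mathbf x\in\mathcal X_k^p$ let $V_{\mathbf x}$ be the column span of $A_b(\mathbf x)$. Given $\mathbf X=\mathbf x$, the vector $\mathbf Y$ has a density on $V_{\mathbf x}$, so it almost surely avoids every $V_{\mathbf x'}$ that does not contain $V_{\mathbf x}$. Bob thus recovers $V_{\mathbf x}$ as the intersection of the spans containing $\mathbf Y$. By the FLI property this determines $\mathbf x$, and

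$$I(\mathbf X;\mathbf Y)=\log\binom p{m_b-1}. \tag{10}$$

If $m_e=0$, Eve observes nothing and (3) follows from (2). Otherwise, apply Lemma 1 to $\mathbf A_e$ with $q=k/p$, and then apply (8). Almost surely, for all large $p$,

$$I(\mathbf X;\mathbf Z)\le\frac{m_e}2\log\frac kp+\frac12\log\frac{\binom p{m_e}}{\binom k{m_e}}+10\log p. \tag{11}$$

Substituting (10) and (11) into (2) proves (3).

If $\rho_b=0$, then (4) follows from $C_s\ge0$. If $\rho_b>0$, use the standard estimate $0\le nH_2(j/n)-\log\binom nj\le\log(n+1)$, valid for $0\le j\le n$. It shows that the right side of (3), divided by $p$, tends to

$$H_2(\rho_b)-\tfrac12\big[\rho_e\log\rho_b+H_2(\rho_e)-\rho_bH_2(\rho_e/\rho_b)\big].$$

When the two entropies in the bracket are expanded, the terms $\rho_e\log\rho_b$ and $\rho_e\log\rho_e$ cancel, leaving (4). ∎

### C. Proof of Theorem 2

Write $m=m_b$ and $N=\binom pm$. The lower bound in (5) follows from (10), since $\binom p{m-1}\ge N/p$.

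For the upper bound, call an input *heavy* if its weight is at least $m+2$, and *light* otherwise. Every heavy support contains a support of size exactly $m+2$. Apply the monotonicity of $L$, and then (9) with $k=m+2$ and $\lambda\le N$. Almost surely, for all large $p$,

$$\max_{\mathbf x\text{ heavy}}L(\mathbf x)\le\sum_{\mathbf x\in\mathcal X_{m+2}^p}L(\mathbf x)\le\binom p{m+2}\,p^8N\le p^{10}N^2. \tag{12}$$

Fix a matrix satisfying (12). By Lemma 1 with $q=1$, every distribution on heavy inputs has

$$I(\mathbf X;\mathbf Y)\le\tfrac12\log(p^{10}N^2)=\log(p^5N).$$

The same bound holds for every distribution on light inputs. Indeed, since $m<p/2$, the number of light inputs is at most $(m+1)N+\binom p{m+1}\le(p+1)N$.

Finally, let $\mathbf X$ have any distribution, possibly depending on the matrix, and let the bit $B$ indicate whether $\mathbf X$ is heavy. Then

$$I(\mathbf X;\mathbf Y)\le H(B)+I(\mathbf X;\mathbf Y\mid B)\le1+\log(p^5N).$$

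By (2), this is the upper bound in (5). The limit follows because $\frac1p\log N\to H_2(\rho_b)$. ∎

## IV. CONCLUSION

The secrecy bound and the capacity formula of [3] both follow from one-sided estimates, with polynomial slack, on averages involving the ratio $L$. The converse can afford to replace a maximum by a sum. Doing so costs a second factor of $\binom p{m_b}$, which the factor $1/2$ in the Gaussian entropy exactly absorbs.

## APPENDIX

### Proof of Lemma 2

Fix $\mathbf x$ of weight $j\ge m$. By Gram–Schmidt, $D(\mathbf x)$ is the product of the squared distances from each row of $\mathbf A(\mathbf x)$ to the span of the preceding rows. Given those rows, the $i$th squared distance is chi-square with $j-i+1$ degrees of freedom. This law does not depend on the preceding rows, so the factors are independent. Thus

$$T(\mathbf x):=\frac{D(\mathbf x)}{m!\binom jm}\quad\text{is distributed as}\quad\prod_{d=j-m+1}^{j}\xi_d, \tag{13}$$

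where the variables $\xi_d\sim\chi_d^2/d$ are independent with mean one. In particular, $\mathbb E\,T(\mathbf 1)=1$.

For $d\ge3$ we have $\mathbb E\,\xi_d^{-1}=d/(d-2)>1$, and these moments telescope:

$$\prod_{d=3}^p\frac d{d-2}=\frac{p(p-1)}2\le p^2. \tag{14}$$

Now let $\mathbf x\in\mathcal X_k^p$. If $k\ge m+2$, only indices $d\ge3$ occur in (13), so $\mathbb E[T(\mathbf x)^{-1}]\le p^2$.

For general $k\ge m$, the factors $\xi_1$ and $\xi_2$ may also occur. Their densities are $O(t^{-1/2})$ near zero, so their moments of order $-1/4$ are finite constants. By Jensen's inequality and (14), the same moment of the product of the other factors is at most $(p^2)^{1/4}$. Hence $\mathbb E[T(\mathbf x)^{-1/4}]=O(\sqrt p)$, with an absolute constant.

By linearity of expectation, each of the nonnegative variables

$$T(\mathbf 1),\qquad\langle T^{-1/4}\rangle_k,\qquad\langle T^{-1}\rangle_k\ \ (\text{when }k\ge m+2)$$

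has mean $O(p^2)$. By Markov's inequality, each exceeds $p^4$ with probability $O(p^{-2})$. By the Borel–Cantelli lemma, almost surely they are all at most $p^4$ for all large $p$.

On $\mathcal X_k^p$ we have $L(\mathbf x)=\lambda\,T(\mathbf 1)/T(\mathbf x)$, so (9) follows. Concavity of the logarithm gives

$$\langle\log L\rangle_k\le\log\lambda+\log T(\mathbf 1)+4\log\langle T^{-1/4}\rangle_k\le\log\lambda+20\log p,$$

which is (8). ∎
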